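# A Cube-Root Sparsity Threshold for Ensembles of Kernel Machines with Logit Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization over a sum of $N$ reproducing kernel Hilbert spaces, with an $\ell_1$-type penalty, is studied for smooth Lipschitz losses. For the logit loss, the oracle inequality of Koltchinskii and Yuan (2008) has a constant that is exponential in the $\ell_1$-radius. Under a mild extra condition on the regularization parameter, this factor is replaced by an explicit polynomial dependence, including a new term that is shown by examples to be necessary. Consequently, for orthogonal kernels of rank two, bounded smooth targets and $N$ a large power of $n$, the rate $d\log N/n$ is guaranteed only up to sparsity $d\asymp(n/\log N)^{1/3}$. From there to $d\asymp(n/\log N)^{1/2}$, the worst-case excess risk is of order $d^{5/2}(\log N/n)^{3/2}$, even with the best regularization parameter.

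## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from a law $P$ on $S\times\mathcal Y$ with design distribution $\Pi$. The empirical measures are $P_n$ and $\Pi_n$, and $\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ refer to $L_2(\Pi)$. The loss $\ell(y,u)\ge0$ is convex and twice differentiable in $u$. We assume that $\ell(y,0)$, $\ell'_u$ and $\ell''_u$ are uniformly bounded and that
$$\tau(r):=\tfrac12\inf_y\inf_{|u|\le r}\ell''_u(y,u)>0,\qquad r>0.$$
The main example is the logit loss $\log(1+e^{-yu})$, $y=\pm1$. Write $(\ell\bullet f)(x,y)=\ell(y,f(x))$, let $f_*$ minimize $P(\ell\bullet f)$ over all measurable functions, and put $\mathcal E(f)=P(\ell\bullet f)-P(\ell\bullet f_*)$.

Given kernels $K_1,\dots,K_N$ with $K_j(x,x)\le1$ and their reproducing kernel Hilbert spaces $\mathcal H_j$, let $\hat f^\varepsilon=\sum_j\hat f_j$ be any solution of
$$\min_{g_j\in\mathcal H_j}\Big[P_n\Big(\ell\bullet\sum_jg_j\Big)+\varepsilon\sum_j\|g_j\|_{\mathcal H_j}\Big].\tag{1.1}$$
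Throughout, $N\ge n\ge3$, $A\ge1$ and $\varepsilon_0:=\sqrt{A\log N/n}$.

Each $K_j$ is assumed to have a Mercer expansion in $L_2(\Pi)$, with nonincreasing eigenvalues $\lambda_k^{(j)}$. Let $D_j$ be the inverse of its integral operator, so that $\langle g,h\rangle_{\mathcal H_j}=\langle D_jg,h\rangle$ for $g$ in the domain of $D_j$. For an oracle $f=\sum_jf_j$, set $J=\{j:f_j\ne0\}$, $d=\operatorname{card}(J)\ge1$ and
$$R=\sum_j\|f_j\|_{\mathcal H_j},\qquad \zeta=\frac1d\sum_{j\in J}\frac{\|D_jf_j\|_2^2}{\|f_j\|_{\mathcal H_j}^2}.$$
Since $\|g\|_2\le\|g\|_{\mathcal H_j}$, we always have $\zeta\ge1$. The following conditions will be used.

**O0.** $\|f\|_\infty\vee\|f_*\|_\infty\le M_0$ and $\zeta<\infty$.

**O1.** $\sum_{j\in J}\|h_j\|_2^2\le M_1\|\sum_{j=1}^Nh_j\|_2^2$ for all $h_j\in\mathcal H_j$.

**O2.** $\lambda_k^{(j)}\le M_2k^{-2\beta}$ for $j\in J$, where $\beta>1/2$.

**O3.** $\|h\|_\infty\le M_3\|h\|_2^{1-s}\|h\|_{\mathcal H_j}^s$ for $j\in J$ and $h\in\mathcal H_j$, where $0<s\le1$.

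Condition O3 always holds with $s=M_3=1$. Smaller values of $s$ are familiar from Steinwart, Hush and Scovel (2009).

Under O0, O2 and a somewhat stronger form of O1, Koltchinskii and Yuan (2008) proved that, for $\varepsilon$ above a multiple of $\varepsilon_0$ and with high probability,
$$\mathcal E(\hat f^\varepsilon)\le7\mathcal E(f)+K\Big[\frac{d^{(2\beta-1)/(2\beta+1)}}{n^{2\beta/(2\beta+1)}}+\zeta d\varepsilon^2+\frac{A\log N}n\Big].\tag{1.2}$$
The constant $K$ depends on a bound for the $\ell_1$-norm of the solution, which is of order $R$ when $f=f_*$. This bound enters through $1/\tau$, so for the logit loss $K$ is exponential in $R$. Applying the Cauchy–Schwarz inequality to $R=\sum_{j\in J}\langle D_jf_j,f_j\rangle/\|f_j\|_{\mathcal H_j}$ gives
$$R\le M_0\sqrt{M_1\zeta d},\tag{1.3}$$
and the order $\sqrt d$ can be attained. For growing $d$, the content of (1.2) therefore depends on how far $K$ can be improved.

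Later work leaves this open. Suzuki, Tomioka and Sugiyama (2011) improved the first term in the brackets for the quadratic loss, with constants depending on $R$. Koltchinskii and Yuan (2010) use a second penalty and a bounded domain, and the minimax results of Raskutti, Wainwright and Yu (2012) and Suzuki and Sugiyama (2013) concern doubly penalized least squares. For one-dimensional spaces spanned by bounded orthonormal functions, van de Geer (2008) obtains the rate $d\varepsilon^2$, free of $R$, whenever $d\varepsilon$ is small. Related results are due to Bach (2010), Belloni and Chernozhukov (2011) and Alquier, Cottet and Lecué (2019).

One might thus expect kernels to behave in the same way up to $d\asymp\sqrt{n/\log N}$. We show that they do not. For bounded $\zeta$ and $d\varepsilon\le1$, the additional cost is
$$\Psi(\varepsilon):=R\,\varepsilon\,(d\varepsilon)^{2/s}.$$
Section 2 proves the upper bound when $\varepsilon$ exceeds a multiple of $\varepsilon_0(1+R\varepsilon_0\log^3n)$. Section 3 proves a lower bound of order $\Psi(\varepsilon)$ for the logit loss whenever $\Psi(\varepsilon)\ge d\varepsilon^2$. The examples are well specified and have exactly orthogonal spaces. This distinguishes them from the lower bounds of Zhang, Wainwright and Jordan (2017) for penalized least squares, which rest on ill-conditioned designs.

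## 2 Bounding the excess risk

Define
$$V:=\min_{m\ge0}\Big[\frac{dm}n+\frac R{n\varepsilon}\max_{j\in J}\sum_{k>m}\lambda_k^{(j)}\Big].$$

**Theorem 1** *There are constants $C_1=C_1(\ell,M_0)\ge1$ and $C_2=C_2(\ell,M_0,M_1,M_3,s)$ with the following property. If $f$ satisfies O0, O1, O3 and*
$$C_1\varepsilon_0(1+R\varepsilon_0\log^3n)\le\varepsilon\le1,\tag{2.1}$$
*then, with probability at least $1-N^{-A}$,*
$$\mathcal E(\hat f^\varepsilon)+\varepsilon\sum_{j\notin J}\|\hat f_j\|_{\mathcal H_j}\le C_2\Big[\mathcal E(f)+V+\zeta d\varepsilon^2+R\varepsilon(\zeta d\varepsilon\wedge1)^{2/s}\Big].\tag{2.2}$$
*If the constraint $\|\sum_jg_j\|_\infty\le M_0$ is added to (1.1), the last term can be omitted.*

Condition (2.1) permits the usual choice $\varepsilon\asymp\varepsilon_0$ once $R\varepsilon_0\le1/\log^3n$. For kernels of rank two, $V\le2d/n$. Under O2, the choice $m=\lceil(R/(d\varepsilon))^{1/(2\beta)}\rceil$ and the inequality $\varepsilon\ge n^{-1/2}$ give
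$$V\lesssim\frac dn+\frac dn\Big(\frac R{d\varepsilon}\Big)^{1/(2\beta)}\lesssim\frac dn+R^{2/(2\beta+1)}\frac{d^{(2\beta-1)/(2\beta+1)}}{n^{2\beta/(2\beta+1)}}.$$
Thus, under (2.1), inequality (1.2) holds with $K\lesssim1+R$ if the factor 7 is replaced by $C_2$. Here and below, the constants $c,C$ and those hidden in $\lesssim$ do not depend on $n,N,A,d,R,\varepsilon$.

**Proof.** Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise. This function satisfies
$$\rho(t+t')\le2\rho(t)+2\rho(t'),\qquad t^2\le2(1+|t|)\rho(t),\qquad zt\le\rho(t)+z^2/2\quad(|z|\le1).\tag{2.3}$$
Put $\xi=\ell'_u(Y,f_*(X))$. Optimality of $f_*$ gives $\mathbb E(\xi|X)=0$. Hence $\Delta(g):=\ell\bullet g-\ell\bullet f_*-\xi(g-f_*)$ has mean $\mathcal E(g)$. By Taylor's formula and the assumptions on $\ell$,
$$c_0\,\rho(g-f_*)\le\Delta(g)\le C\rho(g-f_*),\qquad c_0:=2\tau(M_0+1).\tag{2.4}$$
Minorants of this quadratic-linear kind are also used by Bach (2010) and Belloni and Chernozhukov (2011).

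Write $h_j=\hat f_j-f_j$ and
$$h=\sum_jh_j,\qquad \Lambda=\sum_j\|h_j\|_{\mathcal H_j},\qquad U=\mathcal E(f)+V+\varepsilon_0^2.$$
Comparison with zero in (1.1) gives $\sum_j\|\hat f_j\|_{\mathcal H_j}\lesssim\sqrt n$, and (2.1) gives $R\le n$. So $\Lambda\lesssim n$. We work on the events of Lemmas 5 and 6 and on the event $P_n\Delta(f)\lesssim U$, supplied by Bernstein's inequality. Each fails with probability at most $N^{-A}/3$.

Comparison with $f$ in (1.1) gives
$$P_n\Delta(\hat f^\varepsilon)+\varepsilon\Big(\sum_j\|\hat f_j\|_{\mathcal H_j}-R\Big)\le P_n\Delta(f)-P_n(\xi h).\tag{2.5}$$
By Lemma 5(a), $|P_n(\xi h)|\le C\varepsilon_0\Lambda\le\varepsilon\Lambda/2$ if $C_1$ is large. Therefore
$$\Lambda\le4R+CU/\varepsilon.\tag{2.6}$$

Next we use the curvature of the Hilbert norms. Let $r_j=\|f_j\|_{\mathcal H_j}$. Put $\alpha_j=\langle f_j/r_j,h_j\rangle_{\mathcal H_j}$ for $j\in J$ and $\alpha_j=0$ otherwise, and set
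$$B_j=\|\hat f_j\|_{\mathcal H_j}-r_j-\alpha_j\ge0,\qquad B=\sum_jB_j,\qquad G=\sum_j|\alpha_j|,\qquad Q=B+G.$$
We split $h_j=v_j+e_j$. If $j\in J$ and $\|\hat f_j\|_{\mathcal H_j}\le2r_j$, take $e_j=\alpha_jf_j/r_j$. Then
$$\|v_j\|_{\mathcal H_j}^2=\|\hat f_j\|_{\mathcal H_j}^2-(r_j+\alpha_j)^2\le4r_jB_j.$$
For all other $j$ take $v_j=0$, so that $\|e_j\|_{\mathcal H_j}\le3(\|\hat f_j\|_{\mathcal H_j}-r_j)=3(\alpha_j+B_j)$. Summing over $j$,
$$\sum_{j\in J}\frac{\|v_j\|_{\mathcal H_j}^2}{r_j}\le4B,\qquad\sum_j\|e_j\|_{\mathcal H_j}\le3Q,\qquad\Lambda\le3Q+2\sqrt{RQ}.\tag{2.7}$$

Let $Z$ be the vector in Lemma 5. For large $C_1$, part (c) gives $\max_i|Z_i|\le c_0/4$. Write $\xi=Z+(\xi-Z)$. Apply the last inequality of (2.3) to the first summand, and parts (a), (b) together with (2.7) to the second. This yields
$$|P_n(\xi h)|\le\frac{c_0}4\Pi_n\rho(h)+CU+C\sqrt{U\varepsilon B}+C\varepsilon_0Q.$$
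By (2.3) and (2.4), $P_n\Delta(\hat f^\varepsilon)\ge\frac{c_0}2\Pi_n\rho(h)-P_n\Delta(f)$. Also, the penalty difference in (2.5) is at least $\varepsilon(B-G)$. For large $C_1$ we conclude that
$$\Pi_n\rho(h)+\varepsilon B\lesssim U+\varepsilon G.$$
By (2.7), $\Lambda\le5Q$ if $Q\ge R$, and $\Lambda^2\le25RQ$ otherwise. In both cases (2.1) shows that the minimum in Lemma 6 is at most $25\varepsilon Q$. Consequently,
$$W:=\Pi\rho(h)+\varepsilon B\lesssim U+\varepsilon G.\tag{2.8}$$
The left side of (2.2) is at most $C(W+\mathcal E(f))$, and $\varepsilon_0^2\le\zeta d\varepsilon^2$. Since $G\le\Lambda$, (2.6) already gives $W\lesssim U+\varepsilon R$. It remains to show that $W\lesssim U+\zeta d\varepsilon^2+R\varepsilon(\zeta d\varepsilon)^{2/s}$.

Set $\bar G=\sqrt{M_1\zeta d}\,\|h\|_2$. Since $\alpha_j=\langle D_jf_j,h_j\rangle/r_j$ for $j\in J$, condition O1 gives
$$G\le\bar G,\qquad\sum_{j\in J}\|h_j\|_2\le\bar G.$$
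We may assume $U\le\varepsilon(R\wedge\bar G)$, because otherwise $W\lesssim U$. Then (2.8) gives $W\lesssim\varepsilon\bar G$ and $Q\lesssim\bar G$. Moreover, (2.6) gives $\Lambda\lesssim R$, which together with (2.7) implies $\Lambda\lesssim\sqrt{R\bar G}$. By O3, Hölder's inequality and $\sum_{j\notin J}\|h_j\|_\infty\le B\wedge\Lambda$,
$$\|h\|_\infty\le M_3\bar G^{1-s}\Lambda^s+B^{1-s}\Lambda^s\lesssim R^{s/2}\bar G^{1-s/2}.$$
The second inequality of (2.3) gives $\bar G^2\lesssim\zeta d(1+\|h\|_\infty)\varepsilon\bar G$. Hence
$$\bar G\lesssim\zeta d\varepsilon(1+\|h\|_\infty)\lesssim\zeta d\varepsilon\big(1+R^{s/2}\bar G^{1-s/2}\big).\tag{2.9}$$
It follows that $\bar G\lesssim\zeta d\varepsilon+R(\zeta d\varepsilon)^{2/s}$, which proves (2.2).

The estimator was compared only with $0$ and $f$, so the argument also applies under the constraint. In that case $\|h\|_\infty\le2M_0$, and (2.9) gives $\bar G\lesssim\zeta d\varepsilon$. ∎

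## 3 Lower bounds

From now on $\ell$ is the logit loss. Fix $d=4^q$ with $q\ge2$, a level $0<\varepsilon_1\le1/d$, and $0<R\le\sqrt d$. The $\ell_1$-norm of our target will lie between $R/4$ and $R$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $m=\lceil1728/(d\varepsilon_1)^2\rceil$. The Fejér kernel $F_m(u)=\sum_{|l|<m}(1-|l|/m)e^{2\pi ilu}$ satisfies $0\le F_m\le m$, $\int F_m=1$ and $\|F_m\|_2^2\ge2m/3$. Put
$$\phi(u)=\sqrt2\cos2\pi u,\qquad\psi(u)=\sqrt2\,F_m(u)\cos(4\pi mu)/\|F_m\|_2.$$
These two functions are orthonormal. The cosine coefficients of $\psi$ are nonnegative and supported on frequencies in $(m,3m)$, and
$$\|\psi\|_{L_1}\le\sqrt{3/m},\qquad\|\psi\|_\infty\le\sqrt{3m}.\tag{3.1}$$

With $\lambda=m^{-1/s}$, we use either of two base kernels on $\mathbb T$.

**Rank two.** For $s\in(0,1]$, let $K_0(u,u')=\frac14\phi(u)\phi(u')+\frac\lambda6\psi(u)\psi(u')$.

**Sobolev.** For $\beta>1/2$ and $s=1/(2\beta)$, let $K_0(u,u')=c_\beta\sum_{l\ge1}l^{-2\beta}\cos2\pi l(u-u')$, normalized by $K_0(u,u)=1$.

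Let $\mathcal H_0$ be the corresponding space and $T$ the integral operator. Both kernels are bounded by 1 and satisfy O3. For rank two, if $g=x\phi+y\psi$, then $|x|$ and $\sqrt m|y|$ are at most $\|g\|_2^{1-s}\|g\|_{\mathcal H_0}^s$, so one can take $M_3=4$. For the Sobolev kernel, optimize the Cauchy–Schwarz bound $\|g\|_\infty\lesssim l^{1/2}\|g\|_2+l^{1/2-\beta}\|g\|_{\mathcal H_0}$ over $l$.

In both cases $T\phi=\mu\phi$ for a constant $\mu>0$, and the eigenvalues involved in $\psi$ lie in $[c\lambda,\lambda]$. With $\tilde\psi=\lambda T^{-1}\psi$, we therefore have
$$\|T\psi\|_{\mathcal H_0}^2\le\lambda\le\tfrac1{1728},\qquad\|\psi\|_{\mathcal H_0}\lesssim\lambda^{-1/2},\qquad\|\tilde\psi\|_2\lesssim1,\qquad\|\tilde\psi\|_\infty\lesssim\sqrt m.\tag{3.2}$$

Let $X=(u,z)$ be uniform on $\mathbb T\times\mathbb F_2^p$, where $2^p\ge N\ge d$. Choose $N$ distinct Walsh characters $\chi_j(z)=(-1)^{j\cdot z}$. They are to include the $d$ characters depending only on the first $2q$ coordinates, whose index set we call $J$. The dictionary is
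$$K_j\big((u,z),(u',z')\big)=K_0(u,u')\chi_j(z)\chi_j(z').$$
The spaces $\mathcal H_j=\{g\chi_j:g\in\mathcal H_0\}$ are mutually orthogonal in $L_2(\Pi)$. Thus O1 holds with $M_1=1$. Condition O2 also holds, for every $\beta$ in the rank two case.

To keep the target bounded, we use bent functions of Maiorana–McFarland type (McFarland, 1973). Write $j\in J$ as $(j',j'')\in\mathbb F_2^q\times\mathbb F_2^q$. For an invertible matrix $E$ over $\mathbb F_2$, summing first over $j'$ shows that
$$\Big|\sum_{j\in J}(-1)^{j'\cdot Ej''}\chi_j(z)\Big|=\sqrt d\quad\text{for all }z.$$
Let $E$ represent multiplication by an element of $\mathbb F_{2^q}\setminus\{0,1\}$, so that $E$ and $E+I$ are both invertible. Set
$$b_j=(-1)^{j'\cdot j''},\qquad a_j=(2-b_j)(-1)^{j'\cdot Ej''}.$$
Then $|\sum_Jb_j\chi_j|=\sqrt d$ and $|\sum_Ja_j\chi_j|\le3\sqrt d$. Since $\sum_Jb_j=\sqrt d>0$,
$$\sum_{j\in J}|a_j|\le2d,\qquad\sum_{j\in J}\frac{b_j}{|a_j|}\ge\frac d3.\tag{3.3}$$
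Let $e=\sqrt\mu\,\phi$, a unit vector of $\mathcal H_0$, and let $\theta=R/(4d)$. Define
$$f_*=\sum_{j\in J}g_j\chi_j,\qquad g_j=\theta(a_je+b_jT\psi),\qquad\mathbb P(Y=1|X)=\frac1{1+\exp(-f_*(X))}.$$
Because $e$ and $T\psi$ are orthogonal and have $\mathcal H_0$-norm at most 1,
$$\frac R4\le\sum_{j\in J}\|g_j\|_{\mathcal H_0}\le R,\qquad\|f_*\|_\infty\le4\theta\sqrt d\le1,\qquad\zeta\le1+\frac1\mu.$$

**Theorem 2** *There are a numerical constant $C_3$ and a constant $c=c(s)>0$ such that, if $C_3\varepsilon_0\le\varepsilon_1\le1/d$, the following holds for either base kernel. With probability at least $1-N^{-A}$, simultaneously for all $\varepsilon\ge\varepsilon_1$,*
$$\mathcal E(\hat f^\varepsilon)\ge c\,\Psi(\varepsilon_1)\Big(1\wedge\frac{\Psi(\varepsilon_1)}{d\varepsilon_1^2}\Big).\tag{3.4}$$
*This remains true if the kernels outside $J$ are replaced by zero.*

Thus the last term of (2.2) is attained whenever it exceeds $d\varepsilon^2$ and $d\varepsilon\le1$. For $\varepsilon=\varepsilon_1=1/d$ and $R=\sqrt d$, the bracket in (1.2) is of order $d\varepsilon^2$, while (3.4) is of order $Rd\varepsilon^2$. Hence $K$ must grow at least linearly in $R$.

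For an infinite-dimensional illustration, take the Sobolev kernel with $\beta=1$, $R=\sqrt d$, $N$ polynomial in $n$, and $\varepsilon=\varepsilon_1$ a large multiple of $\varepsilon_0$. If $d\asymp n^\gamma$ with $7/15<\gamma<1/2$, then $\Psi$ dominates the other terms of (2.2), and the excess risk has exact order $d^{9/2}\varepsilon_0^5$.

The reason for the lower bound is that $\psi\sum_{j\in J}\chi_j$ has a small $L_1$-norm, so a Lipschitz loss changes little in this direction. The penalty has a slope of order $d\varepsilon$ in the same direction, by (3.3). The solution has to move until this slope is nearly cancelled.

**Proof.** The function $|\psi\sum_J\chi_j|$ equals $d|\psi|$ when the first $2q$ coordinates of $z$ vanish, and is zero otherwise. By (3.1), its mean is at most $\sqrt{3/m}$ and its maximum is at most $d\sqrt{3m}$. Chernoff's bound gives
$$\Pi_n\Big|\psi\sum_{j\in J}\chi_j\Big|\le2\sqrt{3/m}\le\frac{d\varepsilon_1}{12}\tag{3.5}$$
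outside an event of probability at most $\exp(-n/(3dm))\le\exp(-nd\varepsilon_1^2/5187)$. For large $C_3$ this is at most $N^{-A}/2$. By (4.2), we also have $\max_j\nu_j(\xi)\le\varepsilon_1/100$ outside an event of probability $N^{-A}/2$. Neither event depends on $\varepsilon$, and the rest of the proof is deterministic.

Fix $\varepsilon\ge\varepsilon_1$. For $j\in J$ write $\hat f_j=\hat g_j\chi_j$ and
$$t_j=\frac{\|\hat g_j\|_{\mathcal H_0}}\theta,\qquad x_j=\frac{|\langle\hat g_j-g_j,e\rangle_{\mathcal H_0}|}\theta,\qquad y_j=\frac{|\langle\hat g_j-g_j,\psi\rangle_{\mathcal H_0}|}\theta.$$
Inequality (2.5) with $f=f_*$ gives $\sum_j\|\hat f_j\|_{\mathcal H_j}\le\frac{101}{99}\sum_J\|g_j\|_{\mathcal H_0}$. This is the argument of Theorem 1 in Koltchinskii and Yuan (2008). Since $\|g_j\|_{\mathcal H_0}\le\theta|a_j|\sqrt{1+\lambda}$, it follows that
$$\sum_{j\in J}(t_j-|a_j|)\le\frac1{24}\sum_{j\in J}|a_j|\le\frac d{12}.\tag{3.6}$$

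The optimality conditions for (1.1) provide $\gamma_j\in\mathcal H_0$ with $\|\gamma_j\|_{\mathcal H_0}\le1$, $\hat g_j=\theta t_j\gamma_j$ and
$$\varepsilon\langle\gamma_j,g\rangle_{\mathcal H_0}=-P_n\big((\ell'\bullet\hat f^\varepsilon)\,g\chi_j\big),\qquad g\in\mathcal H_0.$$
Put $p_j=\langle\gamma_j,\psi\rangle_{\mathcal H_0}$. Taking $g=\psi$, summing over $J$, and using $|\ell'|\le1$ and (3.5), we get
$$\sum_{j\in J}p_j\le\frac d{12}.\tag{3.7}$$

We claim that, for each $j\in J$,
$$p_j\ge\frac{b_j}{|a_j|}-(t_j-|a_j|)-C(\lambda^{-1/2}x_j+y_j).\tag{3.8}$$
Note first that $t_j\ge|a_j|-x_j$ and $|t_jp_j-b_j|\le y_j$, because $\langle g_j,e\rangle_{\mathcal H_0}=\theta a_j$ and $\langle g_j,\psi\rangle_{\mathcal H_0}=\theta b_j$.

If $x_j>1/2$, the first two terms on the right of (3.8) sum to at most $1+x_j\le3x_j$. On the other hand, $p_j\ge-2x_j\|\psi\|_{\mathcal H_0}$, so (3.2) gives the claim.

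If $x_j\le1/2$, then $t_j\ge1/2$ and $p_j\ge b_j/t_j-2y_j$. For $b_j=1$ we have $|a_j|=1$, and the claim follows from $1/t_j\ge2-t_j$. For $b_j=-1$ we have $|a_j|=3$, and it follows from
$$-\frac1{t_j}\ge-\frac1{3-x_j}\ge-\frac13-x_j\ge-\frac13-(t_j-3)-2x_j.$$

Summing (3.8) and using (3.3), (3.6) and (3.7) gives $\sum_J(\lambda^{-1/2}x_j+y_j)\gtrsim d$. In terms of $L_2$ inner products, this implies
$$\sum_{j\in J}\Big(|\langle\hat g_j-g_j,\phi\rangle|+|\langle\hat g_j-g_j,\tilde\psi\rangle|\Big)\gtrsim\lambda\theta d=\frac{\lambda R}4.$$
By orthogonality of the characters, the left side equals $\langle w,\hat f^\varepsilon-f_*\rangle$ for $w=\sum_J(\pm\phi\pm\tilde\psi)\chi_j$ with suitable signs. By (3.2), $\|w\|_2^2\lesssim d$ and $\|w\|_\infty\lesssim d\sqrt m\lesssim1/\varepsilon_1$. For $0\le\eta\le c\varepsilon_1$, the last inequality of (2.3), applied with $\eta w$ in place of $z$, gives
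$$\Pi\rho(\hat f^\varepsilon-f_*)\ge c'\eta\lambda R-C\eta^2d.$$
Optimizing over $\eta$ and applying (2.4), we obtain $\mathcal E(\hat f^\varepsilon)\gtrsim(\varepsilon_1\lambda R)\wedge(\lambda^2R^2/d)$. Since $\lambda\asymp(d\varepsilon_1)^{2/s}$, this is (3.4). ∎

In a large dictionary, decreasing $\varepsilon$ does not help, because irrelevant kernels then fit the noise.

**Theorem 3** *Let $A=1$ and fix either family of base kernels. There are constants $\kappa,n_0$ and $c=c(s)>0$ such that the following holds. Suppose that $n\ge n_0$, $n^\kappa\le N\le\exp(n^{1/5})$, $16\le d=4^q\le1/\varepsilon_0$, $R\le\sqrt d$ and $\Psi(\varepsilon_0)\ge d\varepsilon_0^2$. Then there are $N$ mutually orthogonal spaces and a logistic model such that, with probability at least $1-3/n$,*
$$\inf_{\varepsilon>0}\mathcal E(\hat f^\varepsilon)\ge c\,\Psi(\varepsilon_0).$$
*The target has $d$ components and $\ell_1$-norm at most $R$. It satisfies O0–O3, with $\zeta$ and the $M_i$ bounded independently of $n,N,d,R$.*

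**Proof.** Let $c_1\le1$ be the constant of Lemma 7, and take the preceding example with $\varepsilon_1=c_1\varepsilon_0/3$. Keep only its $d$ relevant kernels, and give its design space mass $1/2$. Put the other half of the mass uniformly on a disjoint cube $[-1,1]^{N-d}$. On the cube let $f_*=0$ and use the $N-d$ kernels $x_jx_j'$. Every kernel is extended by zero to the other half. The spaces remain orthogonal, $\zeta$ is doubled, and $M_3$ increases by a factor of at most $\sqrt2$.

With probability at least $1-1/n$, each half receives at least $n/3$ observations. Condition on such an allocation. Problem (1.1) splits into two problems with regularization parameters in $[\varepsilon,3\varepsilon]$, and the excess risk is the average of their excess risks.

Apply Theorem 2 to the first problem, padded with zero kernels to a dictionary of size $n$. Its hypothesis holds if $\kappa\ge27C_3^2/c_1^2$. With probability at least $1-1/n$, it gives the assertion for all $\varepsilon\ge\varepsilon_1$.

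For $\varepsilon<\varepsilon_1$, apply Lemma 7 to the second problem, taking $\kappa\ge2$. With probability at least $1-1/n$, its excess risk is at least $c/\log N$ for all such $\varepsilon$. This suffices, since $\Psi(\varepsilon_0)\le\sqrt d\,\varepsilon_0\le\sqrt{\varepsilon_0}\le1/\log N$. ∎

**Corollary 4** *Fix $s\in(0,1]$ and $A=1$. Let $n$ be large, $n^\kappa\le N\le\exp(n^{1/5})$ and $d\le1/\varepsilon_0$. Consider logistic models with $N$ mutually orthogonal spaces of dimension at most two, in which $f_*$ has $d$ components, $\|f_*\|_\infty\le1$, $\zeta\le10$, and O3 holds with $M_3=6$. Put*
$$d_s=\Big(\frac n{\log N}\Big)^{\frac{2-s}{4-s}},\qquad\mathcal R=\frac{d\log N}n\Big[1+\Big(\frac d{d_s}\Big)^{\frac{4-s}{2s}}\Big].$$
*With $\varepsilon$ a suitable multiple of $\varepsilon_0$, every such model has $\mathcal E(\hat f^\varepsilon)\lesssim\mathcal R$ with probability at least $1-1/N$. If $d\ge d_s$ is a power of 4, some such model has $\inf_{\varepsilon>0}\mathcal E(\hat f^\varepsilon)\gtrsim\mathcal R$ with probability at least $1-3/n$.*

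**Proof.** By (1.3), $R\le\sqrt{10d}$, so $R\varepsilon_0\log^3n$ is bounded and Theorem 1 applies with $f=f_*$ and $V\le2d/n$. For the lower bound, use Theorem 3 with the rank two kernel and $R=\sqrt d$. In both cases it remains to note that $\sqrt d\,(d\varepsilon_0)^{2/s-1}=(d/d_s)^{(4-s)/(2s)}$. ∎

The assumptions behind (1.2) correspond to $s=1$, for which $d_s=(n/\log N)^{1/3}$. The exponent $1/2$, known for one-dimensional spaces, is recovered only as $s\to0$. The threshold is a property of the method (1.1): by the last assertion of Theorem 1, its sup-norm constrained version attains $d\log N/n$ throughout the range of Corollary 4. We do not claim that the term $V$ or the dependence on $\zeta$ in (2.2) is optimal.

## 4 Appendix

For $x\in\mathbb R^n$ put
$$\nu_j(x)=\Big\|n^{-1}\sum_ix_iK_j(X_i,\cdot)\Big\|_{\mathcal H_j}=n^{-1}\sqrt{x^\top\mathbf K_jx},$$
where $\mathbf K_j$ is the Gram matrix. Then $|n^{-1}\sum_ix_ig(X_i)|\le\nu_j(x)\|g\|_{\mathcal H_j}$.

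We use the following consequence of the inequality of Hsu, Kakade and Zhang (2012). If $\xi$ has independent centered coordinates bounded by $L$, and $\Sigma$ is nonnegative definite, then with probability at least $1-e^{-t}$,
$$\xi^\top\Sigma\xi\le L^2(2\operatorname{tr}\Sigma+3\|\Sigma\|t).\tag{4.1}$$
Conditionally on the design, this applies to $\xi_i=\ell'_u(Y_i,f_*(X_i))$. Below, $t$ is a large multiple of $A\log N$, so that union bounds over $O(N)$ events cost at most $N^{-A}/3$. In particular, since $\operatorname{tr}\mathbf K_j\le n$, with probability at least $1-N^{-A}/3$,
$$\max_j\nu_j(\xi)\le CL\varepsilon_0.\tag{4.2}$$

**Lemma 5** *Under (2.1), with probability at least $1-N^{-A}/3$ there is $Z\in\mathbb R^n$ such that*

(a) $\max_j[\nu_j(\xi)+\nu_j(\xi-Z)]\lesssim\varepsilon_0$;

(b) $n^{-1}\sum_iZ_i^2+\varepsilon^{-1}\sum_{j\in J}r_j\nu_j^2(\xi-Z)\lesssim V+\varepsilon_0^2$;

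(c) $\max_iZ_i^2\lesssim R\varepsilon_0^2/\varepsilon$.

*The constants depend only on $\ell$.*

**Proof.** Let $\mathbf M=(n\varepsilon)^{-1}\sum_Jr_j\mathbf K_j$, $\mathbf S=\mathbf M(I+\mathbf M)^{-1}$ and $Z=\mathbf S\xi$. The matrices $\mathbf K_j$ and $(I-\mathbf S)\mathbf K_j(I-\mathbf S)$ have trace at most $n$, so (4.1) gives (a). The quadratic form $Z_i^2$ has trace $(\mathbf S^2)_{ii}\le\mathbf M_{ii}\le R/(n\varepsilon)$, which gives (c).

The left side of (b) equals $n^{-1}\xi^\top\mathbf S\xi$, and is therefore at most $C(n^{-1}\operatorname{tr}\mathbf S+\varepsilon_0^2)$. Let $m$ attain the minimum defining $V$, and let $K_j^{>m}$ be $K_j$ with its first $m$ Mercer terms removed. The removed terms contribute to $\mathbf M$ a matrix of rank at most $dm$. By Weyl's inequality,
$$\operatorname{tr}\mathbf S\le dm+\Pi_n\omega,\qquad\omega(x):=\varepsilon^{-1}\sum_{j\in J}r_jK_j^{>m}(x,x)\in[0,R/\varepsilon].$$
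Bernstein's inequality and (2.1) give $\Pi_n\omega\le2\Pi\omega+CR\varepsilon_0^2/\varepsilon\le2\Pi\omega+C$. Since $dm+\Pi\omega\le nV$, part (b) follows. ∎

The next lemma relies on Theorem 1 of Srebro, Sridharan and Tewari (2010), in the following form. Suppose that $\rho\ge0$ has a 1-Lipschitz derivative and that $\rho(h)\le b$ for all $h$ in a class $\mathcal F$. Let $\mathfrak R_n$ be the supremum, over all sets of $n$ points, of the Rademacher complexity of $\mathcal F$. Then, with probability at least $1-e^{-t}$, all $h\in\mathcal F$ satisfy
$$\Pi\rho(h)\le2\Pi_n\rho(h)+C(\mathfrak R_n^2\log^3n+bt/n).\tag{4.3}$$

**Lemma 6** *Fix $C_0$. With probability at least $1-N^{-A}/3$, every $h=\sum_jh_j$ with $\Lambda=\sum_j\|h_j\|_{\mathcal H_j}\le C_0n$ satisfies*
$$\Pi\rho(h)\le2\Pi_n\rho(h)+C\min\{\varepsilon_0\Lambda,\ \varepsilon_0^2\Lambda^2\log^3n\}+C\varepsilon_0^2.$$

**Proof.** Functions in the ball $\{\Lambda\le r\}$ are bounded by $r$. Applying (4.1) to Rademacher signs, taking a union bound over $j$ and integrating the tail, we find that this ball has $\mathfrak R_n\lesssim r\varepsilon_0$. Hence (4.3), with $b=r^2/2$, gives the remainder $Cr^2\varepsilon_0^2\log^3n$. Since $\rho$ is 1-Lipschitz, symmetrization, contraction and the bounded difference inequality also give the remainder $Cr\varepsilon_0$.

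Take a union bound over the $O(\log n)$ radii $r=2^i/n\le2C_0n$, $i\ge0$, and use the smallest one with $r\ge\Lambda$. If $\Lambda\le1/n$, the remainder is at most $C\varepsilon_0/n\le C\varepsilon_0^2$. Otherwise $r\le2\Lambda$. ∎

The last lemma treats small regularization parameters; compare Bellec (2017) for least squares. Its first step is a version of the random polytope bound of Litvak et al. (2005).

**Lemma 7** *Let $A=1$, $n^2\le N\le\exp(n^{1/5})$, $n/3\le n'\le n$ and $N/2\le N'\le N$, with $n$ large. Consider (1.1) with the logit loss, $n'$ observations and kernels $x_jx_j'$. Suppose that $X$ is uniform on $[-1,1]^{N'}$ and $Y$ is an independent fair sign. There are numerical constants $c,c_1>0$ such that, with probability at least $1-1/n$,*
$$\mathcal E(\hat f^\varepsilon)\ge c/\log N\quad\text{for all }0<\varepsilon\le c_1\varepsilon_0.$$

**Proof.** The variables $U_{ij}=Y_iX_{ij}$ are independent and uniform on $[-1,1]$. For a vector $\mathbf U$ of such variables, symmetry and the Paley–Zygmund inequality give
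$$\mathbb P\{a\cdot\mathbf U\ge|a|_2/4\}\ge3/32\ge e^{-3}.\tag{4.4}$$
Fix $r\in\mathbb R^{n'}$ with $|r|_1=1$, and divide its coordinates into $l=\lfloor(\log N)/12\rfloor$ groups of size at most $2n/l$. Applying (4.4) within each group shows that $\sum_ir_iU_{ij}\ge\frac14\sqrt{l/(2n)}$ with probability at least $e^{-3l}\ge N^{-1/4}$. The probability that this fails for every $j$ is at most $\exp(-N^{3/4}/2)$.

The unit $\ell_1$-sphere has a net of radius $\frac18\sqrt{l/(2n)}$ and cardinality at most $(1+24\sqrt n)^n$. A union bound over this net, together with Hoeffding's inequality, shows that with probability at least $1-1/n$,
$$\max_j\Big|\sum_ir_iU_{ij}\Big|\ge c_2\varepsilon_0|r|_1\ \text{ for all }r,\qquad\max_j\Big|\frac1{n'}\sum_iU_{ij}\Big|\le4\varepsilon_0.\tag{4.5}$$

Write $\hat f^\varepsilon(x)=\vartheta\cdot x$, $m_i=\sum_j\vartheta_jU_{ij}$ and $r_i=(1+e^{m_i})^{-1}$, and let a bar denote the average over $i$. By optimality, $\frac1{n'}\sum_ir_iU_{ij}$ lies in $[-\varepsilon,\varepsilon]$, and it equals $\varepsilon\operatorname{sign}\vartheta_j$ when $\vartheta_j\ne0$. Hence $\overline{rm}=\varepsilon|\vartheta|_1\ge0$. Also, (4.5) gives $\bar r\le1/4$ if $c_1\le c_2/4$. The logistic function is increasing and $\frac14$-Lipschitz, so $m_i(\frac12-r_i)\ge4(\frac12-r_i)^2$. Therefore
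$$2\varepsilon_0|\vartheta|_1\ge\bar m/2\ge\overline{m(\tfrac12-r)}\ge4(\tfrac12-\bar r)^2\ge\tfrac14.$$

Almost surely, no vector has inner product $\pm1$ with $n'+1$ distinct columns of $(U_{ij})$. Indeed, for each choice of signs, $n'$ columns determine the vector, and the remaining column is independent of them and has a density. The optimality conditions thus force $\vartheta$ to have at most $n'$ nonzero coordinates. It follows that
$$|\vartheta|_2^2\ge\frac{|\vartheta|_1^2}n\ge\frac1{64\log N}.$$
Finally, (2.4) and (4.4) give $\mathcal E(\hat f^\varepsilon)\gtrsim\rho(|\vartheta|_2/4)\gtrsim1/\log N$. ∎

## References

[1] Alquier, P., Cottet, V. and Lecué, G. (2019), Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, *Annals of Statistics*, **47**, 2117–2144.

[2] Bach, F. (2010), Self-concordant analysis for logistic regression, *Electronic Journal of Statistics*, **4**, 384–414.

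[3] Bellec, P. (2017), Optimistic lower bounds for convex regularized least-squares, arXiv:1703.01332.

[4] Belloni, A. and Chernozhukov, V. (2011), $\ell_1$-penalized quantile regression in high-dimensional sparse models, *Annals of Statistics*, **39**, 82–130.

[5] Hsu, D., Kakade, S. and Zhang, T. (2012), A tail inequality for quadratic forms of subgaussian random vectors, *Electronic Communications in Probability*, **17**, no. 52.

[6] Koltchinskii, V. and Yuan, M. (2008), Sparse recovery in large ensembles of kernel machines, In: *COLT 2008*.

[7] Koltchinskii, V. and Yuan, M. (2010), Sparsity in multiple kernel learning, *Annals of Statistics*, **38**, 3660–3695.

[8] Litvak, A., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005), Smallest singular value of random matrices and geometry of random polytopes, *Advances in Mathematics*, **195**, 491–523.

[9] McFarland, R. (1973), A family of difference sets in non-cyclic groups, *Journal of Combinatorial Theory A*, **15**, 1–10.

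[10] Raskutti, G., Wainwright, M. and Yu, B. (2012), Minimax-optimal rates for sparse additive models over kernel classes via convex programming, *Journal of Machine Learning Research*, **13**, 389–427.

[11] Srebro, N., Sridharan, K. and Tewari, A. (2010), Smoothness, low noise and fast rates, In: *Advances in Neural Information Processing Systems 23*.

[12] Steinwart, I., Hush, D. and Scovel, C. (2009), Optimal rates for regularized least squares regression, In: *COLT 2009*.

[13] Suzuki, T. and Sugiyama, M. (2013), Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness, *Annals of Statistics*, **41**, 1381–1405.

[14] Suzuki, T., Tomioka, R. and Sugiyama, M. (2011), Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization, arXiv:1103.5201.

[15] van de Geer, S. (2008), High-dimensional generalized linear models and the Lasso, *Annals of Statistics*, **36**, 614–645.

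[16] Zhang, Y., Wainwright, M. and Jordan, M. (2017), Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators, *Electronic Journal of Statistics*, **11**, 752–799.
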